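# Conditional Distributional Treatment Effect Beyond the Mean: Sharp Detection Rates with Kernel Embeddings and U-Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a treatment do anything other than shift the outcome by its conditional average treatment effect (CATE)? We determine, up to constant factors, the smallest departure from this hypothesis that a randomised experiment can detect. Departures are measured by the maximum mean discrepancy. The CATE is an unknown $\gamma$-Hölder function of $d$ covariates, and the control distribution may depend on the covariates arbitrarily. For the Laplacian kernel and square-integrable outcome densities, even a departure visible in the pooled distributions has detection rate $(\log n/n)^{\gamma/(2\gamma+d)}/\log n$. So checking that the CATE is the whole effect is, up to logarithms, as hard as estimating it, and no debiasing restores the root-$n$ rate. In general the rate has three regimes. One test, built from U-statistics of growing order, attains all three.

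## 1 Introduction

Most work on treatment effect heterogeneity targets the CATE. Park, Shalit, Schölkopf and Muandet (2021) argued that this can miss important features of a treatment. They introduced the conditional distributional treatment effect (CoDiTE), together with a kernel conditional discrepancy (KCD) test.

The null hypothesis of the KCD test is that the treatment has no effect, so the test also rejects when only the mean moves. In fact, in the toy example and all three simulation settings of that paper, the treated distribution is a shift of the control distribution. Whether a distributional analysis adds anything to the CATE depends on a different hypothesis:

$$H_0:\quad Y_1-\tau(x)\text{ and }Y_0\text{ have the same law given }X=x,\text{ for almost every }x,$$

where $\tau$ is the CATE.

One might expect $\tau$ to be an ordinary nuisance, whose estimation error can be reduced to second order. We show that this is false for the Kolmogorov distance, the Wasserstein distance and the Laplacian kernel. We also find the exact cost of not knowing $\tau$ for the Laplacian kernel and all smoother Matérn and Gaussian kernels.

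### 1.1 Problem Set-Up: Potential Outcomes Framework

We observe $n$ independent copies of $O=(X,Z,Y)$. Here $X\in[0,1]^d$, $Z\in\{0,1\}$ and $Y=Y_Z\in\mathbb R$, and $Z$ is independent of $(Y_0,Y_1)$ given $X$.

The *design* consists of the covariate density $f$ and the propensity score $e$. They satisfy $\underline c\le f\le1/\underline c$ and $\underline c\le e\le1-\underline c$ for a fixed $\underline c\in(0,1/2]$. Both are known unless stated otherwise. The *uniform design* is $f=1$, $e=1/2$.

Given $X=x$, the outcome $Y_z$ has density $p_z(y|x)$ and characteristic function $\chi_z(x,t)$. The CATE is $\tau(x)=\mathbb E[Y_1-Y_0\mid X=x]$.

A real- or Hilbert-valued function is *$\gamma$-Hölder* if its derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. For $\gamma>0$ and $\sigma\ge0$, the model $\mathcal M$ requires that $\tau$ is $\gamma$-Hölder and that, for all $x$ and $z$,

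$$\int y^2p_z(y|x)\,dy\le L,\qquad\int(1\vee|t|)^{2\sigma}|\chi_z(x,t)|^2dt\le L.\tag{1}$$

For $\sigma=0$, the second condition only bounds the $L^2$ norm of the densities. No continuity of $p_z$ in $x$ is assumed.

We take $L$ larger than a constant depending on $\sigma$, and $n$ large. Constants $c,C$, and those implicit in $\asymp$, depend only on the fixed parameters and the kernel.

### 1.2 Related Work & Summary of Contributions

Bitler, Gelbach and Hoynes (2017) tested $H_0$ with $\tau$ constant on subgroups. Koenker and Xiao (2002), Ding, Feller and Miratrix (2016) and Chung and Olivares (2021) treat shifts with finitely many parameters. Song and Zhao (2026) give a nonparametric test of conditional shifts in regression discontinuity designs. Recent successors of the KCD test address the no-effect null (Jain and Luedtke, 2026; Moskvichev, Chau and Sejdinovic, 2026). We know of no minimax result for $H_0$.

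The closest minimax result is that of Collier (2012), where a single unknown shift between two curves costs at most a logarithmic factor. Nonparametric testing is usually polynomially easier than estimation (Ingster and Suslina, 2003), although some shape constraints are exceptions (Juditsky and Nemirovski, 2002).

We borrow several tools:

- Polynomial approximation and moment matching are used as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).
- Our fine-scale bias correction follows Robins et al. (2008) and Kennedy et al. (2024).
- Exponentials are estimated by the Poisson estimator (Beskos et al., 2006).
- That Gaussian noise hides a fine lattice is familiar from Micciancio and Regev (2007).

**Summary of Contributions.** We prove matching upper and lower bounds, including logarithmic factors, in three settings: discrepancies at a chosen resolution (Theorem 4.2), fully conditional discrepancies (Theorem 4.3), and a CATE that is constant on many subgroups (Theorem 4.4). Proposition 5.1 identifies the obstruction that makes testing as hard as estimation.

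## 2 Preliminaries

### 2.1 Reproducing Kernel Hilbert Space Embeddings

Let $l(y,y')=\int\mathrm e^{\mathrm it(y-y')}\Lambda(t)\,dt$ be a kernel with $\Lambda>0$ and reproducing kernel Hilbert space $\mathcal H$. The mean embedding of a signed measure with Fourier transform $\chi$ has squared norm $\int|\chi|^2\Lambda$ (Sriperumbudur et al., 2010).

The kernel has *order* $\kappa\ge1$ if $\Lambda(t)\asymp(1\vee|t|)^{-2\kappa}$. The Laplacian kernel has order 1, and Matérn kernels give every larger order. The kernel has order $\infty$ if $\Lambda$ is bounded and decays faster than every power, as for the Gaussian kernel. We write

$$r=\kappa+\sigma .$$

For dyadic $h$, let $k_h(x,x')=h^{-d}$ if $x$ and $x'$ lie in the same dyadic cube of side $h$, and $0$ otherwise. Let $\Pi_h$ be the $L^2(dx)$ projection onto functions that are polynomials of degree at most $\lceil\gamma\rceil$ on each such cube. Its kernel satisfies $|\Pi_h(x,x')|\le Ck_h(x,x')$. Hence $\|\Pi_hF-F\|_\infty\le Ch^\beta$ whenever $F$ is $\beta$-Hölder with $\beta\le\gamma$.

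### 2.2 U-Statistics

Let $\mathcal S$ be a sample whose size is Poisson with mean $m$. Given real square-integrable scores $\xi_x(O)$ and $K\in\{1,2,\dots,\infty\}$, define

$$\mathcal E^K_t[\xi,\mathcal S](x)=\sum_{\mathcal I\subseteq\mathcal S,\ |\mathcal I|\le K}\ \prod_{O\in\mathcal I}\frac{-\mathrm it\,\xi_x(O)}m .$$

This is a sum of U-statistics of orders up to $K$. Put $\theta(x)=\mathbb E\xi_x$ and $Q(x,x')=\mathbb E[\xi_x\xi_{x'}]/m$. Let $\exp_K$ be the Taylor polynomial of $\exp$ of degree $K$.

**Lemma 2.1.** *Suppose $|t|,|s|\le u$, $u\sup|\theta|\le a$ and $u^2\sup|Q|\le v$. Put $M=\mathrm e^{2a}\exp_K(v)$ for finite $K$, and $M=\mathrm e^v$ for $K=\infty$. Then*

$$\mathbb E\,\mathcal E^K_t(x)=\exp_K(-\mathrm it\theta(x)),\qquad\mathbb E|\mathcal E^K_t(x)|^2\le M,$$

$$|\operatorname{Cov}(\mathcal E^K_t(x),\mathcal E^K_s(x'))|\le Mu^2|Q(x,x')| .$$

*For $K=1$ the covariance equals $tsQ(x,x')$.*

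All proofs are in Appendix B.

## 3 Conditional Distributional Treatment Effect Beyond the Mean

Let $\mathcal A_J$ be the partition of $[0,1]^d$ into $J=H^{-d}$ dyadic cubes of side $H$. We call these cubes subgroups.

**Definition 3.1.** The *residual witness function* is

$$\Delta(x)=\mathbb E[\,l(Y_1-\tau(x),\cdot)-l(Y_0,\cdot)\mid X=x\,]\in\mathcal H .$$

The *residual discrepancies* are given by

$$R_J^2=\mathbb E\big\|\mathbb E[\Delta(X)\mid\mathcal A_J]\big\|_{\mathcal H}^2,\qquad R_\infty^2=\mathbb E\|\Delta(X)\|_{\mathcal H}^2 .$$

Thus $R_\infty^2$ is the KCD after removing the CATE, and $H_0$ holds exactly when $R_\infty=0$. At the other end, $R_1$ compares the pooled laws of $Y_1-\tau(X)$ and $Y_0$. By Jensen's inequality, $R_1\le R_J\le R_\infty$.

**Definition 3.2.** A sequence $\rho_n$ is the *detection rate* for a discrepancy $R$ over a model if, for every $\alpha\in(0,1/2)$, there are $0<c_\alpha<C_\alpha$ such that for all large $n$:

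1. For every design, some test has level $\alpha$ under $H_0$ and power at least $1-\alpha$ whenever $R\ge C_\alpha\rho_n$, uniformly over the model.
2. Under the uniform design, no test achieves this with $c_\alpha$ in place of $C_\alpha$.

Tests may be randomised. We address two questions.

**Q1** How small an effect beyond the mean can be detected? (Section 4)

**Q2** What hides the smaller ones? (Section 5)

## 4 Testing Beyond the Mean via Conditional Mean Embeddings

Define

$$\epsilon_n=\frac1{\log n}\Big(\frac{\log n}n\Big)^{\frac\gamma{2\gamma+d}},\qquad\rho_n(J)=\frac{J^{1/4}}{\sqrt n}+\Big(\frac{J^{1/4}}n\Big)^{\frac{2\gamma}{2\gamma+d}}+\epsilon_n^{\,r}.\tag{2}$$

When $r\ge2$, the third term is at most the second. For kernels of order $\infty$ we omit it and run the construction below with $\kappa=2$. We abbreviate $\epsilon=\epsilon_n$ and $\rho=\rho_n(J)$.

### 4.1 Estimation

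In the Fourier domain, $\Delta(x)$ is

$$D(x,t)=\mathrm e^{-\mathrm it\tau(x)}\chi_1(x,t)-\chi_0(x,t).$$

We estimate the factor $\mathrm e^{-\mathrm it\tau(x)}$ directly. Put

$$\Gamma=\Big(\frac Z{e(X)}-\frac{1-Z}{1-e(X)}\Big)Y,\qquad\xi^h_x=\frac{\Pi_h(x,X)\,\Gamma}{f(X)},\qquad\tau_h(x)=\mathbb E\xi_x^h .$$

Then $\tau_h=\Pi_h\tau$, and

$$\|\tau_h-\tau\|_\infty\le Ch^\gamma,\qquad\mathbb E|\xi^h_x\xi^{h'}_{x'}|\le Ck_{h\vee h'}(x,x').\tag{3}$$

Let $m=n/16$. Take independent Poisson samples $\mathcal S_0,\mathcal S_1,\dots$ of mean sizes $2^{-j}m$, and two more, $\mathcal S'$ and $\mathcal S''$, of mean size $m$.

Set $T=n^{\gamma/(2\gamma+d)}$ if $r\ge2$, and $T=c_0/\epsilon$ if $r<2$, where $c_0\in(0,1)$ is a small constant. In both cases $T\le1/\epsilon$ and $T^{-r}\le C\rho$. Split the frequencies into bands $I_1=[-1,1]$ and $I_u=\{u/2<|t|\le u\}$, for powers of two $u\le T$.

Each band uses dyadic scales $b_j=2^{-j}b_0$ for $0\le j\le j_*$.

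- **Low bands** are those with $r\ge2$ or $u\le\epsilon^{-1/2}$. Take $b_0\asymp n^{-1/(2\gamma+d)}$ and $j_*=0$.
- **High bands** are the rest. Take $b_0\asymp(\log n/n)^{1/(2\gamma+d)}$ and $\nu_j=c_02^{-j\gamma}\log n$. Let $j_*$ be the first $j$ with $\nu_j\le1$. Set $K_j=\lceil\mathrm e^2C_1\nu_j\rceil$, where $C_1$ is the constant in (7).

Write $b_*=b_{j_*}$. Let $h$ be the largest dyadic number with $h\le b_*$ and $h^\gamma\le\rho u^{r-1}$. For $t\in I_u$, define $G_t=F_tW_t$, where

$$F_t=\mathcal E_t^\infty[\xi^{b_0},\mathcal S_0]\prod_{j=1}^{j_*}\mathcal E_t^{K_j}[\xi^{b_j}-\xi^{b_{j-1}},\mathcal S_j],\qquad W_t=\mathcal E^1_t[\xi^h-\xi^{b_*},\mathcal S'].$$

Finer details of $\tau$ are smaller and noisier, so they receive U-statistics of lower order.

**Lemma 4.1.** *Let $\delta\in(0,1/2]$ and $V=1+(n\rho^{d/\gamma})^{-1}$. If $c_0$ is small enough, then for every band and all $t,s\in I_u$:*

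*(a) $|\mathbb EG_t(x)-\mathrm e^{-\mathrm it\tau(x)}|\le C\rho u^r$;*

*(b) $\mathbb E|G_t(x)|^2\le CVu^{3/4}$;*

*(c) $|\operatorname{Cov}(G_t(x),G_s(x'))|\le Cn^{-1}u^{2+\delta}\,\bar k_u(x,x')$.*

*Here $\bar k_u$ is a convex combination of kernels $k_b$ with $b^\gamma\ge c\min(\rho,\epsilon)$.*

We use $\delta=\min\{1/2,r-1\}$ if $r>1$, and $\delta=\min\{1/2,d/(4\gamma)\}$ if $r=1$.

### 4.2 Statistical Hypothesis Testing

For $t$ in one of the bands, let

$$\hat D(x,t)=\frac1m\sum_{O\in\mathcal S''}\Pi_H(x,X)\,\mathrm e^{\mathrm itY}\Big\{\frac{Z\,G_t(X)}{e(X)}-\frac{1-Z}{1-e(X)}\Big\}.$$

Set $\hat D=0$ at all other frequencies.

> **Algorithm 1: residual KCD test**
>
> 1. Draw the Poisson sizes for two independent copies of all the samples. Accept $H_0$ if their total exceeds $n$.
> 2. Compute the two copies $\hat D$ and $\hat D'$ from disjoint observations.
> 3. Compute $S=\operatorname{Re}\iint\hat D\,\overline{\hat D'}\,\Lambda(t)\,dt\,dx$.
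> 4. Reject $H_0$ if $S>A_\alpha\rho^2$, where $A_\alpha$ is a large constant.

**Theorem 4.2.** *Let $J=J_n=o(n^2)$. The detection rate for $R_J$ over $\mathcal M$ is $\rho_n(J)$, and Algorithm 1 attains it.*

**Theorem 4.3.** *Let $0<\beta\le\gamma$, and restrict $\mathcal M$ to laws for which $\Delta$ is $\beta$-Hölder. The detection rate for $R_\infty$ is*

$$\rho_n^*=n^{-\frac{2\beta}{4\beta+d}}+n^{-1/\left(1+\frac d{2\gamma}+\frac d{4\beta}\right)}+\epsilon_n^{\,r}.$$

The next theorem concerns the hypothesis of Bitler et al. with a growing number of subgroups.

**Theorem 4.4.** *Replace the Hölder condition in $\mathcal M$ by the condition that $\tau$ is constant on each cube of $\mathcal A_N$, where $n^\eta\le N\le n^{1-\eta}$ for a fixed $\eta>0$. For $J=o(n^2)$, the detection rate for $R_J$ is*

$$\frac{J^{1/4}}{\sqrt n}+\Big(\frac N{n\log n}\Big)^{r/2}.$$

*The last term is omitted for kernels of order $\infty$.*

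**Proposition 4.5.** *If $r=1$, the rates in Theorems 4.2 and 4.3 are attained without knowing $f$.*

## 5 Understanding the Rates

### 5.1 Hidden Witness Functions

The first term of (2) is the rate when $\tau$ is known. The second comes from fine-scale variation of $\tau$ interacting with an irregular control distribution.

For the third, multiply two normal densities with means $0$ and $\theta$ by the same periodic function, and renormalise. The results are shifts of one another when $\theta$ is a whole number of periods. They are not when $\theta$ is an odd number of half periods. Any test must tell these cases apart. When the period is well below the local standard error of the CATE, each region of the covariate space carries exponentially little information about which case holds, so pooling regions does not help.

**Proposition 5.1.** *Under the uniform design there are two priors on $\mathcal M$, with uniformly bounded outcome densities, whose sample distributions are at total variation distance $o(1)$. The first is supported on $H_0$. Under the second:*

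- *the Kolmogorov and 1-Wasserstein distances between the pooled laws of $Y_1-\tau(X)$ and $Y_0$ are at least $c\epsilon_n^{1+\sigma}$;*
- *for a kernel of finite order, $R_1\ge c\epsilon_n^{\,r}$;*
- *for any given $\beta\le\gamma$, the witness function $\Delta$ can be taken $\beta$-Hölder.*

### 5.2 Rates Associated with Specific Kernels

For $\sigma=0$ the theorems give the following rates.

| Discrepancy | $\tau$ known | Laplacian kernel | Gaussian kernel |
|---|---|---|---|
| $R_1$ | $n^{-1/2}$ | $\epsilon_n$ | $n^{-1/2}+n^{-\frac{2\gamma}{2\gamma+d}}$ |
| $R_\infty$, with $\beta=\gamma$ | $n^{-\frac{2\gamma}{4\gamma+d}}$ | $\epsilon_n$ | $n^{-\frac{2\gamma}{4\gamma+d}}+n^{-\frac{4\gamma}{4\gamma+3d}}$ |
| $R_N$, in Theorem 4.4 | $N^{1/4}/\sqrt n$ | $\sqrt{N/(n\log n)}$ | $N^{1/4}/\sqrt n$ |

The column for known $\tau$ follows from the same proofs with $G_t=\mathrm e^{-\mathrm it\tau}$ and no frequency cut-off.

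By Theorem 4.2, the pooled discrepancy is detectable at rate $n^{-1/2}$ if and only if

$$2\gamma\,(\min(r,2)-1)\ge d .$$

For $r=1$ this never holds, however smooth the CATE is. A smoother kernel improves the rate because it assigns a smaller size to the hidden alternatives. It does not make them detectable.

## 6 Discussion & Conclusion

Testing for an effect beyond the mean can be polynomially harder than testing for any effect. The gap is present even in a balanced randomised experiment, so it persists in every observational model that contains ours. These statements are uniform over the model, and are compatible with root-$n$ limit theory at a fixed smooth outcome density.

Our upper bounds use a known propensity score and known smoothness parameters, and a known covariate density when $r>1$. The critical value depends on the model constants. Adaptation, calibration by resampling, and the case $\beta>\gamma$ of Theorem 4.3 remain open.

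## References

- Berman, Degwekar, Rothblum and Vasudevan (2019). Statistical difference beyond the polarizing regime. *TCC*.
- Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- Bitler, Gelbach and Hoynes (2017). Can variation in subgroups' average treatment effects explain treatment effect heterogeneity? *Rev. Econ. Stat.*
- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Chung and Olivares (2021). Permutation test for heterogeneous treatment effects with a nuisance parameter. *J. Econometrics*.
- Collier (2012). Minimax hypothesis testing for curve registration. *Electron. J. Statist.*
- Ding, Feller and Miratrix (2016). Randomization inference for treatment effect variation. *JRSS B*.
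- Ingster and Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Jain and Luedtke (2026). Conditional distributional treatment effects: doubly robust estimation and testing. arXiv:2603.16829.
- Juditsky and Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*
- Kennedy, Balakrishnan, Robins and Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*
- Koenker and Xiao (2002). Inference on the quantile regression process. *Econometrica*.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Micciancio and Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*
- Moskvichev, Chau and Sejdinovic (2026). Measuring differences between conditional distributions using kernel embeddings. arXiv:2605.02260.
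- Park, Shalit, Schölkopf and Muandet (2021). Conditional distributional treatment effect with kernel conditional mean embeddings and U-statistic regression. *ICML*.
- Robins, Li, Tchetgen and van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Song and Zhao (2026). Testing for treatment effect heterogeneity beyond conditional location shifts in regression discontinuity designs. arXiv:2609.27691.
- Sriperumbudur, Gretton, Fukumizu, Schölkopf and Lanckriet (2010). Hilbert space embeddings and metrics on probability measures. *JMLR*.

## A Background Material

For probability measures $P,P'$, put

$$\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2,\qquad\mathsf L=\frac12\int\frac{(dP-dP')^2}{dP+dP'} .$$

We have $\mathrm{TV}\le\mathsf H$ and $\mathsf H^2/2\le\mathsf L\le\mathsf H^2$. The quantity $\mathsf L$ is jointly convex, and $\mathsf H^2$ is subadditive over products. For Poisson processes with intensities $\lambda,\lambda'$, we have $\mathsf H^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2$. We use three further facts.

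**(A1) Parity.** Given pairs $P^j_\pm$ for $j\le k$, let $Q_\pm$ be the uniform mixture of $\bigotimes_jP^j_{\zeta_j}$ over signs whose product is $\pm1$. Then

$$\mathsf L(Q_+,Q_-)=\prod_j\mathsf L(P^j_+,P^j_-).$$

This follows from $Q_+\pm Q_-=2^{1-k}\bigotimes_j(P^j_+\pm P^j_-)$. It is the XOR lemma for $\mathsf L$ (see Berman et al., 2019).

**(A2) A shared sign.** Let $x=\sum_j\mathsf L(P^j_+,P^j_-)$. Then

$$\mathsf H^2\Big(\tfrac12\bigotimes_jP^j_++\tfrac12\bigotimes_jP^j_-,\ \bigotimes_j\tfrac12(P^j_++P^j_-)\Big)\le Cx^2 .$$

Indeed, writing $\mathsf L_j$ for the summands, the chi-squared divergence is $\frac12\prod(1+\mathsf L_j)+\frac12\prod(1-\mathsf L_j)-1\le\cosh x-1$. Also $\mathsf H^2\le2$.

**(A3) A Poisson sign.** Let $x=\int\upsilon^2/\lambda$. The equal mixture of Poisson processes with intensities $\lambda\pm\upsilon$ has chi-squared divergence $\cosh x-1$ from the process with intensity $\lambda$. Hence $\mathsf H^2\le Cx^2$.

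For the lower bounds we use the uniform design and give the test a Poisson sample of mean size $2n$. This contains $n$ observations with probability $1-o(1)$. Each arm is then a Poisson process with intensity $np_z(y|x)$. It suffices to find a null prior, and a prior that is separated from $H_0$ with probability $1-o(1)$, whose sample laws are at total variation distance less than $(1-2\alpha)/2$.

For a cube $B$, let $B^\circ$ be the concentric cube of half the side. Let $\psi_B$ be a rescaled copy of a fixed smooth function, with $0\le\psi_B\le1$, support in the interior of $B$, and $\psi_B=1$ on $B^\circ$. For disjoint cubes of side $h$, the sum $\sum a_B\psi_B$ has $\beta$-Hölder norm at most $Ch^{-\beta}\max\|a_B\|$.

## B Proofs

### Proof of Lemma 2.1

The Poisson product formula gives

$$\mathbb E\prod_{O\in\mathcal S}\Big(1+\frac{z\xi_x}m\Big)\Big(1+\frac{z'\xi_{x'}}m\Big)=\exp\{z\theta(x)+z'\theta(x')+zz'Q(x,x')\}.$$

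Setting $z'=0$ and comparing coefficients gives the mean. Keeping the terms of degree at most $K$ in each of $z=-\mathrm it$ and $z'=\mathrm is$ gives

$$\mathbb E\big[\mathcal E_t^K(x)\overline{\mathcal E_s^K(x')}\big]=\sum_{k=0}^K\frac{(tsQ(x,x'))^k}{k!}\exp_{K-k}(-\mathrm it\theta(x))\exp_{K-k}(\mathrm is\theta(x')).$$

The covariance is the sum over $k\ge1$. Each factor $\exp_{K-k}$ has modulus at most $\mathrm e^a$, and modulus 1 when $K=\infty$. The bounds follow. ∎

### Proof of Lemma 4.1

We first show that

$$|\mathbb EF_t-\mathrm e^{-\mathrm it\tau_{b_*}}|+u^2b_*^{2\gamma}\le C\rho u^r,\qquad c\epsilon\le b_*^\gamma\le C/u,\tag{4}$$

$$\mathbb E|F_t|^2\le Cu^{\delta/2},\qquad|\operatorname{Cov}(F_t(x),F_s(x'))|\le Cn^{-1}u^{2+\delta}\,\tilde k(x,x'),\tag{5}$$

where $\tilde k$ is a convex combination of the $k_{b_j}$. We will also use the identity

$$n\epsilon^{2+d/\gamma}=(\log n)^{-1-d/\gamma}.\tag{6}$$

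*Low bands.* Here $\mathbb EF_t=\mathrm e^{-\mathrm it\tau_{b_0}}$ and $u^2/(nb_0^d)\asymp u^2b_0^{2\gamma}\le C$. So Lemma 2.1 and (3) give (5). If $r\ge2$, then $b_0^{2\gamma}\le C\rho$ by (2). If $r<2$, then $b_0^\gamma\le C\epsilon\log n$, and

$$u^{2-r}b_0^{2\gamma}\le C\epsilon^{1+r/2}\log^2n\le C\epsilon^r .$$

In both cases (4) follows.

*High bands.* Now $b_0^\gamma\asymp\epsilon\log n$, $(nb_0^d)^{-1}\asymp\epsilon^2\log n$ and $b_*^\gamma\asymp1/T$. By (3), Lemma 2.1 applies to the $j$th factor with

$$a_j=C_1(u/T)\nu_j\quad(j\ge1),\qquad v_j=C_1c_02^{j(d+1)}\log n\quad(j\ge0),\tag{7}$$

where $C_1\ge1$ does not depend on $c_0$.

For $j\ge1$, the mean of this factor differs from $\mathrm e^{-\mathrm it(\tau_{b_j}-\tau_{b_{j-1}})}$ by at most

$$\frac{a_j^{K_j+1}}{(K_j+1)!}\le\Big(\frac u{\mathrm eT}\Big)^{K_j+1}\le(u/T)^2\mathrm e^{-K_j}.$$

The $\nu_j$ form a geometric sequence with $\nu_{j_*}>2^{-\gamma}$, so $\sum_j\mathrm e^{-K_j}\le C$. By independence, the left side of the first inequality in (4) is at most $C(u/T)^2\le C(u/T)^r\le C\rho u^r$. This proves (4).

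For $0<\vartheta\le1$ we have

$$\log\exp_K(v)\le\vartheta^{-1}K^{1-\vartheta}v^\vartheta .$$

For $v\le K$, this follows from $\exp_K(v)\le\mathrm e^v$. For $v>K$, it follows from $\exp_K(v)\le(\mathrm ev/K)^K$.

Take $\vartheta=\gamma/(2\gamma+2d+2)$, and note that $K_j\le C\nu_j$. The constants $M_j$ of Lemma 2.1 then satisfy

$$\log M_j\le Cc_02^{-j\gamma/2}\log n ,$$

with $C$ independent of $c_0$. Since $u>\epsilon^{-1/2}\ge n^c$, a small $c_0$ gives $\prod_jM_j\le u^{\delta/2}$. Telescoping the product of independent factors,

$$|\operatorname{Cov}(F_t(x),F_s(x'))|\le Cn^{-1}u^{2+\delta/2}\sum_{j\le j_*}2^jk_{b_j}(x,x').$$

Finally $\sum_{j\le j_*}2^j\le C(\log n)^{1/\gamma}\le Cu^{\delta/2}$, which proves (5).

*The last factor.* We have $\mathbb EW_t=1-\mathrm it(\tau_h-\tau_{b_*})$. Hence $|\mathbb EW_t|\le C$ and

$$|\mathbb EW_t-\mathrm e^{-\mathrm it(\tau-\tau_{b_*})}|\le C(uh^\gamma+u^2b_*^{2\gamma})\le C\rho u^r .$$

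Together with (4), this gives (a).

Next, $|\operatorname{Cov}(W_t(x),W_s(x'))|\le Cn^{-1}u^2(k_h+k_{b_*})(x,x')$. Let primes denote evaluation at $(x',s)$. Independence gives

$$\operatorname{Cov}(FW,F'W')=\mathbb E[F\overline{F'}]\operatorname{Cov}(W,W')+\operatorname{Cov}(F,F')\,\mathbb EW\,\overline{\mathbb EW'} .$$

Together with (5), this gives (c).

For (b), we have $\mathbb E|W_t|^2\le C(1+u^2/(nh^d))$, so it suffices to show that $u^{3/2}/(nh^d)\le CV$. By the choice of $h$,

$$\frac{u^{3/2}}{nh^d}\le\frac{Cu^{3/2}}{n\epsilon^{d/\gamma}}+\frac{Cu^{3/2}}{n(\rho u^{r-1})^{d/\gamma}} .$$

The first term is bounded by (6), since $u\le1/\epsilon$. The second is a power of $u$, so it is largest at $u=1$ or at $u=1/\epsilon$. At $u=1$ it is at most $CV$. At $u=1/\epsilon$ we have $\rho u^{r-1}\ge\epsilon$, so (6) again bounds it by a constant. ∎

### Proof of Theorem 4.2

**Upper bound.** The Poisson sizes have total mean $n/2$, so they exceed $n$ with probability $o(1)$. We work in $L^2(dx\,\Lambda(t)dt)$, and write $\bar D=\mathbb E\hat D$. Then $\mathbb ES=\|\bar D\|^2$.

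*Bias.* On the bands, $\bar D=\Pi_H\{f(\chi_1\mathbb EG_t-\chi_0)\}$. By (1),

$$\sup_x\int(1\vee|t|)^{2r}|\chi_z(x,t)|^2\Lambda(t)\,dt\le C .\tag{8}$$

Using Lemma 4.1(a) on the bands, and $T^{-r}\le C\rho$ outside them, we obtain

$$\|\bar D-\Pi_H(fD)\|\le C\rho .\tag{9}$$

*Variance.* Let $\Sigma_u$ be the covariance operator of $\hat D$ restricted to $I_u$. Conditioning on $G$ gives $\Sigma_u=\Sigma'_u+\Sigma''_u$. Here $\Sigma'_u$ is the mean conditional covariance, and $\Sigma''_u$ is the covariance of $\Pi_H(f\chi_1G)$. For positive operators, $\|\Sigma\|_{\rm HS}^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$.

By Lemma 4.1(b) and $\kappa\ge1$,

$$\sup_x\int_{I_u}\mathbb E(1+|G_t(x)|)^2\Lambda(t)\,dt\le CVu^{-1/4}.$$

The variance formula for Poisson sums and Cauchy–Schwarz in $t$ give $\|\Sigma_u'\|_{\rm op}\le CVu^{-1/4}/n$. Since $\Pi_H(x,x)\le CJ$, we also have $\operatorname{tr}\Sigma'_u\le CJVu^{-1/4}/n$. By the first two terms of (2),

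$$\sum_u\|\Sigma'_u\|_{\rm HS}\le C\Big(\frac{\sqrt J}n+\frac{\sqrt J}{n^2\rho^{d/\gamma}}\Big)\le C\rho^2 .$$

Next, $\Sigma''_u=\Pi_H\mathcal C_u\Pi_H$, where $\mathcal C_u$ is the covariance operator of $f\chi_1G$ on the band. By Lemma 4.1(c), its integral kernel is bounded in modulus by

$$Cn^{-1}u^{2+\delta}\,\bar k_u(x,x')\,|\chi_1(x,t)|\,|\chi_1(x',s)| .$$

Put $w_u=n^{-1}u^{2+\delta-2r}$. By (8), $\int_{I_u}|\chi_1|^2\Lambda\le Cu^{-2r}$ for every $x$. Moreover $\int\bar k_u(x,x')\,dx'=1$ and $|\Pi_H(x,x')|\le CJ$. Cauchy–Schwarz in the frequency variables and Schur's test now give

$$\|\Sigma''_u\|_{\rm op}\le Cw_u,\qquad\operatorname{tr}\Sigma''_u\le CJw_u,\qquad\|\Sigma''_u\|_{\rm HS}\le Cw_u\|\bar k_u\|_{L^2}.\tag{10}$$

If $r>1$, then $\sum_uw_u\le C/n$. The first two bounds then give $\sum_u\|\Sigma_u''\|_{\rm HS}\le C\sqrt J/n$.

If $r=1$, then $\rho\ge\epsilon$, so $\|\bar k_u\|_{L^2}\le C\epsilon^{-d/(2\gamma)}$. The third bound and (6) give

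$$\sum_u\|\Sigma_u''\|_{\rm HS}\le Cn^{-1}\epsilon^{-\delta-d/(2\gamma)}\le C\epsilon^2 .$$

In both cases $\sum_u\|\Sigma_u\|_{\rm HS}\le C\rho^2$.

*Conclusion.* The contribution of band $u$ to $S$ has variance at most $2\|\Sigma_u\|_{\rm HS}\|\bar D1_{I_u}\|^2+\|\Sigma_u\|_{\rm HS}^2$. Adding standard deviations and applying Cauchy–Schwarz,

$$\operatorname{sd}(S)\le C\rho(\|\bar D\|+\rho).$$

Under $H_0$, (9) gives $\|\bar D\|\le C\rho$. Chebyshev's inequality then gives level $\alpha$ for large $A_\alpha$. It also gives power $1-\alpha$ once $\|\Pi_H(fD)\|$ exceeds a large multiple of $\rho$. The range of $\Pi_H$ contains the subgroup indicators, so $\|\Pi_H(fD)\|^2\ge\underline c\,R_J^2$.

**Lower bound.** We treat the three terms of (2) separately. The third is Proposition 5.1, because $R_J\ge R_1$.

For the other two, fix a smooth, positive, even density $q$ that is constant on $[-2,2]$ and proportional to $\mathrm e^{-|y|}$ for large $|y|$. It has finite Fisher information. Fix a nonzero smooth $g$ supported in $(-1,1)$, with $\int g=\int yg=0$ and $|g|\le q(0)/2$. All densities below satisfy (1). Let $c_1>0$ be small.

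*First term.* Let $a=c_1J^{1/4}n^{-1/2}$. The null is $p_0=p_1=q$. The alternative is

$$p_0=q,\qquad p_1=q+a\sum_{A\in\mathcal A_J}s_A\psi_A(x)g(y),$$

with independent uniform signs $s_A$. Then $\tau=0$ and $R_J\asymp a$. By (A3), $\mathsf H^2\le CJ(na^2/J)^2=Cc_1^4$.

*Second term.* Call this term $\rho_2$. Let $a=c_1\rho_2$, and choose a dyadic $h\asymp\rho_2^{1/\gamma}$ with $h\ne2H$. Then $h\to0$ and

$$n^4h^{2d}H^da^4\asymp c_1^4 .\tag{11}$$

For each dyadic cube $B$ of side $h$, define a family $\mathcal F_B$ of cubes. If $h\ge4H$, it consists of the subgroups contained in $B^\circ$. If $h\le H$, it is $\{B^\circ\}$. Its members have side $\ell\le H$, with $\ell\asymp\min(h,H)$.

Give $B$ three signs $\zeta_0,\zeta_1,\zeta_2$, and independent uniform signs $s_A$ for $A\in\mathcal F_B$. For $x\in B$ set

$$p_z(y|x)=q\big(y-a\zeta_z\psi_B(x)\big)+1\{\zeta_2=1\}\sum_{A\in\mathcal F_B}s_A\psi_A(x)g(y).$$

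On $B$ we have $\tau=a(\zeta_1-\zeta_0)\psi_B$, so $\tau$ is $\gamma$-Hölder for small $c_1$.

Draw the cubes independently. Under the null prior, the three signs are uniform subject to $\zeta_0\zeta_1\zeta_2=1$. Then either the two arms coincide or the $g$-term is absent, so $H_0$ holds.

Under the alternative prior, the product is $-1$. Call $B$ *active* if $\zeta_2=1$, which has probability $1/2$. On inactive cubes $\Delta=0$. On an active cube, $\Delta(x)$ is the embedding of

$$\sum_As_A\psi_A(x)\{g(y+2a\zeta_1)-g(y)\}=\sum_As_A\psi_A(x)\{2a\zeta_1g'(y)+O(a^2)\},\tag{12}$$

with the remainder bounded in $L^1$. With probability $1-o(1)$, at least a quarter of the cubes are active.

Given the three signs, the data in $B$ split into three independent parts:

- controls with $|Y|>1$, whose law depends only on $\zeta_0$;
- treated units with $|Y|>1$, whose law depends only on $\zeta_1$;
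- all units with $|Y|\le1$, whose law depends only on $\zeta_2$, because $q$ is flat there.

For each of the first two parts, $\mathsf L\le Cnh^da^2$. For the third, (A3) gives $\mathsf L\le C(h/\ell)^d(n\ell^d)^2$. By (A1) and (11), the two sample laws satisfy

$$\mathsf H^2\le Ch^{-d}(nh^da^2)^2\,n^2h^d\ell^d\le Cc_1^4 .$$

If $h\ge4H$, then (12) gives $R_J\ge ca$ with probability $1-o(1)$, and we are done.

If $h\le H$, the discrepancies could cancel within a subgroup, so we modify the alternative. Draw one uniform sign $\varsigma$ for each subgroup, and set $s_{B^\circ}=\varsigma\zeta_1$ in every cube $B$ of that subgroup. The leading terms in (12) now agree within each subgroup. Hence $R_J\ge ca$ with probability $1-o(1)$.

Let $P^B_\pm$ be the law of the data in $B$ given $\varsigma=\pm1$. Their average is the law under the unmodified alternative, and they coincide conditionally on $B$ being inactive. Conditionally on $B$ being active, apply (A1) to the data with $|Y|>1$, indexed by $\zeta_1$, and the data with $|Y|\le1$, indexed by $s_{B^\circ}$. By convexity,

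$$\mathsf L(P^B_+,P^B_-)\le C(nh^da^2)(nh^d).$$

By (A2), the modified and unmodified alternatives satisfy $\mathsf H^2\le CH^{-d}(n^2h^dH^da^2)^2\le Cc_1^4$. The triangle inequality and a small $c_1$ complete the proof. ∎

### Proof of Theorem 4.3

Take a dyadic $H\asymp(\rho_n^*)^{1/\beta}$. Substitution in (2) shows that $\rho_n(J)\asymp\rho_n^*$ and $J=o(n^2)$.

Since $\Delta$ is $\beta$-Hölder, $\|D-\Pi_HD\|\le CH^\beta$. Taking the inner product of $\Pi_H(fD)$ with $\Pi_HD$ gives

$$\|\Pi_H(fD)\|\ge\underline c\,\|\Pi_HD\|-CH^\beta\ge cR_\infty-C\rho_n^* .$$

So Algorithm 1 attains the rate.

For the lower bound, $R_\infty\ge R_J$, and it remains to check that the three alternatives have $\beta$-Hölder $\Delta$. For the first, the Hölder norm is at most $CaH^{-\beta}\le Cc_1$. For the second, (12) bounds it by $Ca(h^{-\beta}+H^{-\beta})\le Cc_1$, because $\beta\le\gamma$. The third is covered by Proposition 5.1. ∎

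### Proof of Theorem 4.4

Redefine $\epsilon=(N/(n\log n))^{1/2}$ and $T=c_0/\epsilon$, and let $\rho$ be the claimed rate. For a kernel of order $\infty$, use a finite $\kappa$ with $\epsilon^\kappa\le n^{-1/2}$.

With $b=N^{-1/d}$ and piecewise constant projections, take $G_t=\mathcal E^\infty_t[\xi^b,\mathcal S_0]$. It is exactly unbiased, and Lemma 2.1 applies with $M=\exp(Cu^2N/n)$. This is bounded for $u\le\epsilon^{-1/2}$. For larger $u\le T$, it is at most $n^{Cc_0^2}\le u^\delta$ when $c_0$ is small.

Hence the three inequalities of Lemma 4.1 hold with $V=1$ and $\bar k_u=k_b$, and the upper bound proof of Theorem 4.2 applies. When $r=1$, the last bound in (10) sums to at most $CT^\delta\sqrt N/n$. This is at most $C\epsilon^2$ if we take $\delta<\eta$.

The first lower bound construction of Theorem 4.2 has $\tau=0$, so it applies unchanged. For the second term, use the proof of Proposition 5.1 with these values of $b$ and $\epsilon$, and with $\theta=wN_B$ on all of $B$. The comparison of the priors uses only $nb^d\ge n^c$, $\epsilon\le n^{-c}$ and $\epsilon^2nb^d\log n\asymp1$, which all hold. ∎

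### Proof of Proposition 4.5

The density $f$ enters Algorithm 1 only through the scores $\xi^h$, and their analysis uses only (3). When $r=1$, every scale satisfies $c\epsilon^{1/\gamma}\le h\le C(\log n/n)^{1/(2\gamma+d)}$.

Reserve half of the data. Let $\tilde\tau$ average $\Gamma$ over each cube of a dyadic partition into about $n^{\eta}$ cubes, with $\eta>0$ small. Then $\tilde\tau$ is constant on every cube used by the scores. Chebyshev's inequality and a union bound give $\|\tilde\tau-\tau\|_\infty\le n^{-c}$ with probability $1-o(1)$.

For a cube of side $h$, let $\boldsymbol\pi$ be the vector of its $L^2(dx)$-orthonormal polynomials. The matrix $\Omega=\mathbb E[\boldsymbol\pi(X)\boldsymbol\pi(X)^\top]$ has eigenvalues in $[\underline c,1/\underline c]$. Let $\hat\Omega$ be its empirical version on the reserved data. By Bernstein's inequality and (6), with probability $1-o(1)$,

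$$\|\hat\Omega-\Omega\|\le\epsilon(\log n)^C\quad\text{for all cubes and scales}.$$

Condition on these events. For $x$ in the cube, use the score

$$\xi_x^h=\boldsymbol\pi(x)^\top\hat\Omega^{-1}\boldsymbol\pi(X)\,(\Gamma-\tilde\tau(X)).$$

On the cube, $\tau-\tilde\tau$ is within $Ch^\gamma$ of a polynomial of size at most $Cn^{-c}$. Therefore

$$|\mathbb E\xi_x^h-(\tau-\tilde\tau)(x)|\le Ch^\gamma+Cn^{-c}\epsilon(\log n)^C\le Ch^\gamma .$$

So (3) holds with $\tau-\tilde\tau$ in place of $\tau$. Multiplying $G_t$ by $\mathrm e^{-\mathrm it\tilde\tau}$ restores Lemma 4.1, and we run Algorithm 1 on the other half of the data. ∎

### Proof of Proposition 5.1

*Construction.* Let $\varphi$ be the standard normal density. Take a dyadic $b\asymp(\log n/n)^{1/(2\gamma+d)}$, so that $\epsilon^2nb^d\log n\asymp1$. For small $c_1>0$, put

$$w=c_1\epsilon,\qquad\omega=\pi/w,\qquad K=\lceil\log n\rceil,\qquad\varrho=\mathrm e^{-\omega^2/2}.$$

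For each dyadic cube $B$ of side $b$, independently draw $N_B\sim\operatorname{Bin}(K,1/2)$. Condition it to be even under the first prior and odd under the second. Define

$$\theta(x)=w\sum_BN_B\psi_B(x),\qquad\lambda(x)=\tfrac12w^\sigma\sum_B\psi_{B^\circ}(x),$$

$$p_z(y|x)\ \propto\ \varphi(y-z\theta(x))\,\{1+\lambda(x)\cos\omega y\}.$$

Wherever $\lambda>0$ we have $\theta=wN_B$. So for every $x\in B$,

$$p_1(y+\theta(x)\mid x)=\varphi(y)\,\frac{1+(-1)^{N_B}\lambda(x)\cos\omega y}{1+(-1)^{N_B}\lambda(x)\varrho}.\tag{13}$$

Both this density and $p_0$ are even in $y$, so $\tau=\theta$. The Hölder norm of $\tau$ is at most $CwKb^{-\gamma}\le Cc_1$.

The densities are at most $3\varphi(y-z\theta)$. Their characteristic functions consist of Gaussian bumps at $0$ and $\pm\omega$, those at $\pm\omega$ having height at most $Cw^\sigma$. Since $w\omega=\pi$, condition (1) holds.

*Separation.* By (13), the first prior is supported on $H_0$. Under the second,

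$$p_1(y+\tau(x)\mid x)-p_0(y|x)=\frac{2\lambda(x)}{1-\lambda(x)^2\varrho^2}\;\varphi(y)(\varrho-\cos\omega y).$$

The first factor is nonnegative, and its integral over $x$ is of order $w^\sigma$.

The Fourier transform of $\varphi(y)(\varrho-\cos\omega y)$ shows that its embedding has norm of order $w^\kappa$, so $R_1\asymp w^r$. Integration by parts shows that its primitive is $-\varphi(y)\sin(\omega y)/\omega+O(\omega^{-2})$, uniformly in $y$. This gives the Kolmogorov bound. Integrating against the 1-Lipschitz function $\cos(\omega y)/\omega$ gives the Wasserstein bound. For $\beta\le\gamma$, the $\beta$-Hölder norm of $\Delta$ is at most $Cwb^{-\beta}\le Cc_1$.

*Indistinguishability.* The controls have the same law under both priors and do not depend on the $N_B$. For the treated arm, start from a Poisson process with intensity $2n\varphi(y-\theta(x))$, and keep each point with probability $(1+\lambda(x)\cos\omega y)/2$. This thinning does not depend on the $N_B$. The resulting intensity is within $n\varrho=o(1)$ of $np_1$ in $L^1$. It therefore suffices to compare the priors in the unthinned Gaussian experiment.

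Condition on its covariates. With probability $1-o(1)$, every cube contains at most $4nb^d$ points. In cube $B$, a sufficient statistic has law $\mathcal N(\upsilon N_B,1)$, where

$$\upsilon^2=w^2\sum_i\psi_B(X_i)^2,\qquad\upsilon^2K\le Cc_1^2 .$$

The difference between the even and odd mixtures is a $K$th finite difference of $\varphi$. Their total variation distance is

$$2^{-K}\Big\|\sum_{j=0}^K(-1)^j\binom Kj\varphi(\cdot-j\upsilon)\Big\|_1\le(\upsilon/2)^K\|\varphi^{(K)}\|_1\le(\upsilon\sqrt K/2)^K .$$

The last step uses $\|\varphi^{(K)}\|_1\le\sqrt{K!}$, which follows from Cauchy–Schwarz and the norm of the $K$th Hermite polynomial. For small $c_1$, the bound is at most $\mathrm e^{-K}\le1/n$. Summing over the $b^{-d}=o(n)$ cubes completes the proof. ∎
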